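# Sharp Limits on Debiasing the Bellman Estimator in Bayesian Risk-Averse Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian risk-averse Q-learning uses simulation to estimate each Bellman update, which is the VaR or CVaR of a linear function of a Dirichlet vector. We determine how far the bias of this estimate can be reduced, uniformly over posteriors. With at most $n$ samples and bounded variance, the best bias is $n^{-1+o(1)}$ for VaR and $n^{-3/2+o(1)}$ for CVaR. With a random sample size, an unbiased estimator with bounded $\kappa$-th output moment and bounded $q$-th cost moment exists if and only if $q(1-1/\kappa)$ is below $3/4$ for VaR and below $5/4$ for CVaR. Exact unbiasedness thus costs $1/4$ in the exponent. The lower bounds allow any adaptive stopping rule and hold for the flat prior on at most eight states. The matching estimator gives a convergent Q-learning algorithm with a constant expected number of samples per update.

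## 1 Introduction

A reinforcement learning agent trained in a simulator inherits the errors of the simulator's transition model. The Bayesian risk Markov decision process (BRMDP) of [2] guards against these errors by applying a risk functional over the posterior at every stage. Wang and Zhou [1] developed an infinite-horizon version with Dirichlet posteriors, together with a Q-learning algorithm that follows the posterior as observations arrive.

Their algorithm replaces the Bellman operator by an empirical value at risk (VaR) or conditional value at risk (CVaR). Both estimators are biased. The main technical result [1, Theorem 4.3] shows, without a rate, that the bias vanishes. For this, the sample size grows linearly in time at every state-action pair that is no longer observed. The authors doubt that an unbiased estimator is available, since known methods do not control its variance as the posterior changes. Later work also uses empirical VaR [3] or empirical CVaR [4]. In [5], unbiasedness is obtained by changing the risk functional.

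A standard way to remove bias is to randomize the sample size [6]. Blanchet, Glynn and Pei [7], the closest earlier work, compare a statistic on a batch with its average over the two halves. For a fixed smooth law, they obtain an unbiased quantile estimator with finite variance and finite expected cost. The difference between batch and halves has order $n^{-3/4}$ for VaR, which is the order of Bahadur's remainder [8], and order $n^{-1}$ for CVaR. These orders determine the moments of the cost, which in turn control parallel running time [9]. We know of no matching lower bound for either functional.

Lower bounds are known for the related problem of simulating a function of a coin's bias [10]. Holtz, Nazarov and Peres [11] show that, on Hölder classes, exact simulation attains the same rate as approximation by polynomials with nonnegative Bernstein coefficients. One might therefore expect the best bias at a fixed sample size to determine the cost of unbiasedness in our problem too.

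We find both exponents and show that they differ.

| | VaR | CVaR |
|---|---|---|
| Bias exponent of the estimator in [1] | $1$ | $1$ |
| **Optimal bias exponent** | $\mathbf{1}$ | $\mathbf{3/2}$ |
| Threshold for $q(1-1/\kappa)$ with the method of [7] | $3/4$ | $1$ |
| **Optimal threshold** | $\mathbf{3/4}$ | $\mathbf{5/4}$ |

For VaR, the upper bounds with finite $\kappa$ are classical arguments made uniform over posteriors. Our main contributions are the lower bounds and the CVaR estimators that attain them.

## 2 Preliminary and Problem Statement

### 2.1 Bellman Operator of BRMDP

Fix $\alpha\in(0,1)$. For a random variable $X$ with quantile function $G$, let $\mathrm{VaR}_\alpha(X)=G(\alpha)$ and

$$
\mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha G(y)\,dy=\max_t\Big\{t-\frac1\alpha\mathbb E(t-X)_+\Big\}. \tag{1}
$$

The maximum is attained at $t=G(\alpha)$. Let $\rho$ be either functional, and set

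$$
\beta=3/4\ \text{ for VaR},\qquad \beta=5/4\ \text{ for CVaR}.
$$

The Bellman operator of [1] is $\mathcal T^\phi Q(s,a)=\rho(X)$, where

$$
X=d^\top p,\qquad p\sim\mathrm{Dirichlet}(\phi_{s,a}),\qquad d(s')=r(s,a,s')+\gamma\max_{a'}Q(s',a').
$$

As in [1], every Dirichlet parameter is at least $1$. We write $\sigma$ for the standard deviation of $X$.

Let $\mathcal D$ be the class of all such laws with $\|d\|_\infty\le1$, on any number of states. Let $\mathcal D_k\subset\mathcal D$ consist of those with $k$ states and the flat prior $\phi_{s,a}=(1,\dots,1)$. In [1], this is the posterior of a pair that has never been observed.

### 2.2 Monte Carlo Estimators

**Definition 2.1.** An *estimator* $(N,Z)$ observes an independent random seed and i.i.d. copies $X_1,X_2,\dots$ of $X$. It stops at a stopping time $N\ge1$ and returns a function $Z$ of what it has observed. The rule may depend on $\rho$, $\alpha$ and the class of laws, but not on the law within the class.

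This covers the estimators of [1, 3, 4, 7]. We measure the output by its $L^\kappa$ norm $\|Z\|_\kappa$, with $1<\kappa\le\infty$, and the cost by $\mathbb EN^q$, with $q>0$. Constants $c,C>0$ may depend on $\alpha$ and on fixed exponents and moment bounds. In the upper bounds they do not depend on the number of states, $\phi$ or $d$.

## 3 Estimators for Bellman Operator

Let $\hat\rho_n$ be $\rho$ applied to the empirical law of $n$ samples. In terms of order statistics, it equals $X_{\lceil n\alpha\rceil:n}$ for VaR and $(n\alpha)^{-1}\int_0^{n\alpha}X_{\lceil y\rceil:n}\,dy$ for CVaR. Apart from rounding in the CVaR case, this is the estimator of [1]. All proofs are in Appendix B.

### 3.1 Bounded Sample Size

**Theorem 3.1 (Rate of the bias).** For VaR, $|\mathbb E\hat\rho_n-\rho(X)|\le C\sigma n^{-1}$. For CVaR and even $n$,

$$
|\mathbb E[2\hat\rho_n-\hat\rho_{n/2}]-\rho(X)|\le C\sigma n^{-3/2}.
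$$

Both rates equal $n^{-\beta-1/4}$. By comparison, the CVaR estimator of [1] has bias at least $(1-\alpha)/(2n+2)$ when $X$ is uniform on $[0,1]$.

### 3.2 Random Sample Size

The next estimator combines the randomization of [6, 7] with Richardson extrapolation (see [12] for its multilevel use). It averages over all six pairs of four blocks. This cancels the quadratic term of the error on every sample, rather than only in expectation.

> **Algorithm 1 (Four-block estimator, parameter $\zeta>0$).**
> 1. Draw $N\in\{4,8,16,\dots\}$ with probabilities $\pi(n)=(1-2^{-\zeta})(n/4)^{-\zeta}$.
> 2. Draw $X_1,\dots,X_N$ and split them into four equal blocks.
> 3. For $k=1,2,4$, let $A_k$ be the average of $\hat\rho$ over all unions of $k$ blocks. Put $\Delta_N=2A_4-3A_2+A_1$.
> 4. Return $Z=2\hat\rho_2(X_1,X_2)-\tfrac12(X_1+X_2)+\Delta_N/\pi(N)$.

**Theorem 3.2 (Unbiased Bellman estimator).**

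1. Suppose $\kappa<\infty$ and $\zeta(1-1/\kappa)<\beta$. For every posterior and every $d$, Algorithm 1 satisfies $\mathbb EZ=\rho(X)$ and $\|Z-\rho(X)\|_\kappa\le C\sigma$. Moreover, $\mathbb EN^q\le C$ for $q<\zeta$.
2. For every $q<\beta$, some estimator is unbiased on $\mathcal D$ and satisfies $|Z|\le4$ and $\mathbb EN^q\le C$ there.

The variance in part 1 is controlled for all posteriors and shrinks as the posterior concentrates. The varying sample size of [1] is therefore unnecessary.

**Corollary 3.3.** In the multi-stage algorithm of [1], estimate every update by Algorithm 1 with $1<\zeta<2\beta$, using fresh samples. Assume, as in [1], that the observation process $\omega$ does not depend on the learning process, and that the learning rates $\lambda_k\in(0,1]$ satisfy $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Then the iterates converge almost surely to the data-conditional optimal Q-function $Q^{\omega,*}$ of [1, Definition 4.1].

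Each update uses $4(1-2^{-\zeta})/(1-2^{1-\zeta})$ samples on average. This is below $15$ for VaR with $\zeta=5/4$, and below $6$ for CVaR with $\zeta=9/4$.

## 4 Lower Bound Analysis

None of the exponents in Section 3 can be improved, even by an estimator designed for a single known posterior.

**Theorem 4.1 (Unavoidable bias).** Fix $\kappa>1$, $M<\infty$ and $\varepsilon>0$. For all sufficiently large $n$, every estimator with $N\le n$ and $\sup_{\mathcal D_8}\|Z\|_\kappa\le M$ satisfies

$$
\sup_{\mathcal D_8}|\mathbb EZ-\rho(X)|\ge n^{-\beta-1/4-\varepsilon}.
$$

By Hölder's inequality, truncating an unbiased estimator after $n$ samples creates bias $O(n^{-q(1-1/\kappa)})$. Theorem 4.1 therefore forces $q(1-1/\kappa)\le\beta+1/4$, and Theorem 3.1 shows that this argument can give no more. The true restriction is stronger.

**Theorem 4.2 (Cost of unbiasedness).** If $q(1-1/\kappa)\ge\beta$, no estimator that is unbiased on $\mathcal D_5$ satisfies both $\sup_{\mathcal D_5}\|Z\|_\kappa<\infty$ and $\sup_{\mathcal D_5}\mathbb EN^q<\infty$.

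Together with Theorem 3.2, this gives a characterization that includes the boundary.

**Corollary 4.3.** An unbiased estimator with $\|Z\|_\kappa$ and $\mathbb EN^q$ uniformly bounded on $\mathcal D$ exists if and only if $q(1-1/\kappa)<\beta$.

For example, the output and the cost can both have bounded variance for CVaR, but not for VaR. At bounded expected cost, the CVaR output can be bounded outright, whereas the VaR output cannot even have a bounded fourth moment.

## 5 Conclusion and Limitation

We found the optimal bias exponent and the exact moment threshold for unbiased estimation of the Bayesian risk Bellman operator. For VaR, the exponents of existing methods are optimal. For CVaR, both can be raised, and our estimators reach the limits.

The lower bounds concern estimators that work from simulated values. They do not restrict numerical methods that compute $\rho(X)$ directly from $\phi$ and $d$. They also rely on moment bounds that are uniform in $d$, as is standard in convergence proofs for Q-learning. Theorem 4.1 leaves a factor $n^{o(1)}$ undetermined, and we have not optimized the dependence on $\alpha$. The estimator in Theorem 3.2(2) averages over exponentially many subsamples, whereas Algorithm 1 needs only sorting.

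## Appendix A. Dirichlet Averages and Martingales

**Log-concavity.** A Dirichlet density with parameters at least $1$ is log-concave. Hence $X$ is either constant, in which case the upper bounds are trivial, or has a log-concave density. In the second case $\|X-\mathbb EX\|_b\le C_b\sigma$ for all finite $b$. Moreover, $G$ is differentiable on $(0,1)$, and $1/G'$ is positive and concave [13, Proposition A.1]. It follows that

$$
G'\le C\sigma\quad\text{and}\quad G'\text{ is }C\sigma\text{-Lipschitz on }[\alpha/2,(1+\alpha)/2]. \tag{2}
$$

Indeed, Chebyshev's inequality gives $|G-\mathbb EX|\le C\sigma$ on this interval, so $G'\le C\sigma$ somewhere in it. A positive concave function on $(0,1)$ varies by at most a constant factor on the interval, and its Lipschitz constant there is at most $C$ times its maximum there. Applying this to $1/G'$ proves (2).

**Spline formulas** [14]. Let $p$ be uniform on the simplex with $k+1$ vertices, let $d_0,\dots,d_k$ be distinct, and let $\Gamma\in C^k$. Then

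$$
\mathbb E\,\Gamma^{(k)}(d^\top p)=k!\sum_i\frac{\Gamma(d_i)}{\prod_{j\ne i}(d_i-d_j)},\qquad
\mathbb P(d^\top p\le x)=\sum_i\frac{(x-d_i)_+^k}{\prod_{j\ne i}(d_j-d_i)}. \tag{3}
$$

**Martingale inequality** [15, Theorems 15.1 and 21.1]. For martingale differences $\xi_i$ and $1\le b<\infty$,

$$
\Big\|\,\big|\textstyle\sum\xi_i\big|+\big(\sum\xi_i^2\big)^{1/2}\Big\|_b
\le C_b\Big\|\big(\sum\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\big)^{1/2}\Big\|_b+C_b\big\|\sup_i|\xi_i|\big\|_b. \tag{4}
$$

## Appendix B. Technical Proofs

We begin with two lemmas for the upper bounds. Write $X_i=G(U_i)$ with $U_i$ uniform on $(0,1)$. Fix $0<\varepsilon<1/8$ and put

$$
\eta=\eta_n=n^{\varepsilon-1/2},\qquad e_n(I)=\eta_n(|I|+n^{-1/2})^{1/2}.
$$

Call a sample of $n$ distinct points of $(0,1)$ *good* if, for every interval $I\subset[0,1]$, the fraction of points in $I$ is within $e_n(I)$ of $|I|$.

**Lemma B.1.** With $\delta_n=Cn^2\exp(-cn^{2\varepsilon})$, each of the following is good with probability at least $1-\delta_n$: an i.i.d. uniform sample of size $n$, and a uniformly chosen half of a fixed good sample of size $2n$.

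*Proof.* Put $l=|I|+n^{-1/2}$. Then $e_n(I)\le l$ and $ne_n(I)^2/l=n^{2\varepsilon}$. In both cases the expected fraction of points in $I$ is at most $2l$. Bernstein's inequality also holds without replacement [16, Theorem 4]. So a deviation from this expectation by a fixed multiple of $e_n(I)$ has probability at most $2\exp(-cn^{2\varepsilon})$.

In the first case, take a union bound over intervals with endpoints in $n^{-1}\mathbb Z$, with deviation $e_n(I)/4$. Rounding any other interval inward or outward changes its length by at most $2/n=o(e_n(I))$.

In the second case, $e_{2n}(I)\le2^{\varepsilon-1/2}e_n(I)$. It thus suffices that the fractions in the half and in the whole differ by at most $(1-2^{\varepsilon-1/2})e_n(I)$. Shrinking $I$ to the hull of the sample points it contains preserves both fractions and decreases $e_n(I)$. Hence only $O(n^2)$ intervals need to be checked. ∎

Let $\hat F$ be the empirical distribution function of $U_1,\dots,U_n$, and let $D=\hat F(\alpha)-\alpha$.

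**Lemma B.2.** There are a centered function $\psi$ and a number $\vartheta$, both independent of $n$, such that

$$
\hat\rho_n=\rho(X)+\frac1n\sum_{i\le n}\psi(U_i)+\vartheta D^2+\mathcal R_n.
$$

The remainder always satisfies $|\mathcal R_n|\le C(\sigma+\max_i|X_i-\mathbb EX|)$. On good samples with $n\ge C$, it satisfies $|\mathcal R_n|\le C\sigma\eta^{2\beta}$. For every finite $b$, $\|\mathcal R_n\|_b\le C\sigma\eta^{2\beta}$.

*Proof.* Let $\hat y=U_{\lceil n\alpha\rceil:n}$ and $K=\sup_y|\hat F(y)-y|+1/n$. Since $|\hat F(\hat y)-\alpha|\le1/n$, we have $|\hat y-\alpha|\le K$. On a good sample, $K\le3\eta$ and

$$
\hat F(y)=y+D+O(\eta^{3/2})\ \text{ for }|y-\alpha|\le3\eta,\qquad\text{so}\qquad \hat y=\alpha-D+O(\eta^{3/2}). \tag{5}
$$

For VaR, (2) and (5) give $G(\hat y)=G(\alpha)-G'(\alpha)D+O(\sigma\eta^{3/2})$. Take $\psi(y)=G'(\alpha)(\alpha-\mathbf 1\{y\le\alpha\})$ and $\vartheta=0$.

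For CVaR, take $\psi(y)=G(\alpha)-\alpha^{-1}(G(\alpha)-G(y))_+-\rho(X)$. Comparing the empirical objective in (1) at $G(\hat y)$ and at $G(\alpha)$ gives

$$
\hat\rho_n=\rho(X)+\frac1n\sum_{i\le n}\psi(U_i)+\frac1\alpha\int_\alpha^{\hat y}(\alpha-\hat F(y))G'(y)\,dy. \tag{6}
$$

By (2) and (5), the last term equals

$$
\frac{G'(\alpha)}\alpha\int_\alpha^{\alpha-D}(\alpha-D-y)\,dy+O(\sigma\eta^{5/2})=\frac{G'(\alpha)}{2\alpha}D^2+O(\sigma\eta^{5/2}).
$$

So we take $\vartheta=G'(\alpha)/(2\alpha)$.

For the bound on arbitrary samples, $\hat\rho_n$ lies in the range of the $X_i$. Also, $|\rho(X)-\mathbb EX|$, $|G(\alpha)-\mathbb EX|$ and $G'(\alpha)$ are at most $C\sigma$. The resulting bound has $L^{2b}$ norm at most $C\sigma n$. By Cauchy–Schwarz and Lemma B.1, bad samples contribute at most $C\sigma n\delta_n^{1/(2b)}$ to $\|\mathcal R_n\|_b$, which is negligible. ∎

### Proof of Theorem 3.1

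Bad samples contribute $O(\sigma n^{-2})$ to the expectations below, by the same Cauchy–Schwarz argument.

For VaR, on good samples $G(\hat y)=G(\alpha)+G'(\alpha)(\hat y-\alpha)+O(\sigma(\hat y-\alpha)^2)$. The variable $\hat y$ has mean $\lceil n\alpha\rceil/(n+1)$ and variance at most $1/n$, which proves the claim.

For CVaR, replacing $G'(y)$ by $G'(\alpha)$ in (6) costs $O(\sigma K^3)$ on good samples. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EK^3=O(n^{-3/2})$. The remaining integral does not depend on the law of $X$. Applying (6) to the uniform law gives

$$
\mathbb E\,\frac1\alpha\int_\alpha^{\hat y}(\alpha-\hat F(y))\,dy=\frac1{n\alpha}\int_0^{n\alpha}\frac{\lceil y\rceil}{n+1}\,dy-\frac\alpha2=\frac{1-\alpha}{2n}+O(n^{-2}).
$$

Thus $\mathbb E\hat\rho_n=\rho(X)+(1-\alpha)G'(\alpha)/(2n)+O(\sigma n^{-3/2})$. The middle term cancels in $2\mathbb E\hat\rho_n-\mathbb E\hat\rho_{n/2}$. ∎

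### Proof of Theorem 3.2

**Proof of 1.** Insert Lemma B.2 into $\Delta_n$. The constant and linear terms cancel because $2-3+1=0$. Let $D_1,\dots,D_4$ be the values of $D$ on the blocks, with mean $\bar D$, and put $v=\frac14\sum(D_i-\bar D)^2$. The averages of $D^2$ over unions of four, two and one blocks are $\bar D^2$, $\bar D^2+v/3$ and $\bar D^2+v$. The quadratic terms therefore cancel too.

Hence $\Delta_n$ is a fixed linear combination of eleven remainders, and $\|\Delta_n\|_\kappa\le C\sigma n^{-\beta+2\beta\varepsilon}$. For small $\varepsilon$,

$$
\mathbb E\Big|\frac{\Delta_N}{\pi(N)}\Big|^\kappa\le C\sigma^\kappa\sum_{n=4,8,\dots}n^{\zeta(\kappa-1)-\kappa\beta+2\kappa\beta\varepsilon}\le C\sigma^\kappa.
$$

The other part of $Z$ is within $C\sigma$ of $\rho(X)$ in $L^\kappa$.

Put $m_n=\mathbb E\hat\rho_n$, which tends to $\rho(X)$. Then $\mathbb E\Delta_n=(2m_n-m_{n/2})-(2m_{n/2}-m_{n/4})$. Since $\sum_n\mathbb E|\Delta_n|<\infty$, we may sum over $n$ to get $\mathbb EZ=\lim(2m_n-m_{n/2})=\rho(X)$. The cost bound follows from the definition of $\pi$.

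**Proof of 2.** As in [10, 11], we average over subsamples. All sample sizes here are powers of two. For a symmetric statistic $Y_n$ of $n$ points, let $\overline{Y_n}$ be its average over all halves of $2n$ points. Put $H_n=2\hat\rho_n-\overline{\hat\rho_{n/2}}$, so that $|H_n|\le3$.

The statistic $H_{2n}-\overline{H_n}$ is the average of $\Delta_{2n}$ over all orderings of the sample. If the sample is good, Lemma B.1 shows that all but a fraction $\delta_n+\delta_{n/2}$ of its halves and of its quarters are good. Since $|X|\le1$, all remainders are bounded by $C$. Thus, on good samples,

$$
|H_{2n}-\overline{H_n}|\le Cn^{-\beta+2\beta\varepsilon}. \tag{7}
$$

Choose $\varepsilon$ with $q<\beta-3\varepsilon$ and put $B_n=n^{-\beta+3\varepsilon}$. Since $2\beta<3$, we can fix $n_0$ such that $\sum_{n\ge n_0}B_n\le1$ and, for $n\ge n_0$, the right side of (7) is at most $B_n-7\delta_n$. Define

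$$
Y_{n_0}=H_{n_0},\qquad Y_{2n}=\overline{Y_n}+\operatorname{clip}_{[-B_n,B_n]}\big(H_{2n}-\overline{Y_n}\big).
$$

These statistics do not depend on the law of $X$, and $|Y_n|\le4$.

We claim that $Y_n=H_n$ on good samples. If this holds at $n$, then $|\overline{Y_n}-\overline{H_n}|\le7\delta_n$ on a good sample of size $2n$. By (7) the clipping is inactive, so the claim holds at $2n$. Consequently $|\mathbb EY_n-\mathbb EH_n|\le7\delta_n$, and $\mathbb EY_n\to\rho(X)$.

Draw $N=2n$, $n\ge n_0$, with probability $\pi_n$ proportional to $B_n$. Return $Z=Y_{n_0}+(Y_{2n}-\overline{Y_n})/\pi_n$. Then $|Z|\le4$ and $\mathbb EN^q\le C$, and $\mathbb EZ=\rho(X)$ by telescoping. ∎

### Proof of Corollary 3.3

Condition on $\omega$. By [1, Proposition 4.2], the fixed point $Q^{\phi^t,*}$ of $\mathcal T^{\phi^t}$ converges to $Q^{\omega,*}$ for almost every $\omega$. Since $\mathcal T^{\phi^t}$ is a $\gamma$-contraction,

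$$
\|\mathcal T^{\phi^t}Q-Q^{\omega,*}\|_\infty\le\gamma\|Q-Q^{\omega,*}\|_\infty+(1+\gamma)\|Q^{\phi^t,*}-Q^{\omega,*}\|_\infty.
$$

Apply Theorem 3.2 with $\kappa=2$ and $\sigma\le\|d\|_\infty$. The error $W_k$ after $k$ updates obeys $W_{k+1}=(1-\lambda_k)W_k+\lambda_kF_k$. Given the past, $F_k$ has a mean of norm at most $\gamma\|W_k\|_\infty+o(1)$ and coordinate variances at most $C(1+\|W_k\|_\infty)^2$. Under our learning rates, every such recursion converges to zero almost surely [17, Lemma 1]. ∎

### Proof of Theorems 4.1 and 4.2

**Proof sketch.** We place $m$ entries of $d$ within $O(w)$ of $\alpha$. To first order, a sample reveals only their sum. A finite difference over their positions removes the low-order terms of the likelihood ratio, but leaves a term of order $w^\nu$ in the risk, where

$$
\nu=2\beta+\tfrac12\in\{2,3\}.
$$

An estimator must therefore produce this term on runs of about $n=w^{-2}$ samples. At that length, laws with the same sum are only $n^{-1/4}$ apart, so the correction must be $n^{1/4}$ times larger than the bias it removes.

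**Formal proof.** Fix integers $m\ge3$ and $J\ge1$, on which constants may now depend, and let $w>0$ be small. For $u\in\mathbb R^m$, put $c_i=\alpha+wu_i$ and $\theta(u)=\sum_iu_i$. Let $P_u\in\mathcal D_{m+2}$ be the law with $d=(0,c_1,\dots,c_m,1)$, and let $P_*$ be the law with $u=0$. Define $h(x)=-1/\alpha$ for $x<\alpha$ and $h(x)=1/(1-\alpha)$ otherwise. Define $z_u$ by

$$
\frac{dP_u}{dP_*}=1+w\theta(u)h+z_u.
$$

**Lemma B.3.** There are a finite set $\mathcal U\subset\{0<u_1<\dots<u_m\}$ and real weights $\mu(u)$, independent of $w$, with the following properties for small $w$.

1. $\mathbb E_*h=\mathbb E_*z_u=0$, and $|z_u|\le Cw\mathbf 1_{I_w}+Cw^2$, where $I_w=[\alpha,\alpha+Cw]$. In particular, $\mathbb E_*z_u^2\le Cw^3$.
2. The weights sum to zero on each level set of $\theta$.
3. $\sum_u\mu(u)\theta(u)^jz_u(x_1)\cdots z_u(x_k)=0$ whenever $0\le j<J$, $1\le k<m$ and $x_1,\dots,x_k\in(0,1)$.
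4. $\sum_u\mu(u)\rho(P_u)\ge cw^\nu$.

*Proof.* Put $L=m^3+J$ and $V(u)=\prod_{i<j}(u_j-u_i)$, and write $\nabla_vF(u)=F(u)-F(u+v)$. Let

$$
u^0_i=5L\tbinom m2-\tfrac12+5L(i-1).
$$

With $\mathbf e_i$ the unit vectors, define $\mathcal U$ and $\mu$ by

$$
\sum_{u\in\mathcal U}\mu(u)F(u)=\Big(\nabla_{\mathbf e_1-\mathbf e_2}^L\nabla_{\mathbf e_1}^L\nabla_{-\mathbf e_2}^L\cdots\nabla_{-\mathbf e_m}^L\,[V^{m-1}F]\Big)(u^0).
$$

No coordinate moves by more than $2L$, so the coordinates stay positive and increasing. The linear form $\chi(u)=(m+1)u_1-\theta(u)$ equals $-1/2$ at $u^0$ and increases by at least $1$ with each step in any of the directions used. Hence $\chi\ge1/2$ on $\mathcal U\setminus\{u^0\}$, and $\mu(u^0)=V(u^0)^{m-1}>0$.

*Property 1.* For $x\le c_1$, the event $\{X\le x\}$ cuts a corner from the simplex and has probability $x^{m+1}/\prod c_i$. Likewise, $P_u(X\ge x)=(1-x)^{m+1}/\prod(1-c_i)$ for $x\ge c_m$. When all $c_i$ equal $y$, the density is therefore

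$$
g_y(x)=(m+1)\min\Big\{\frac xy,\frac{1-x}{1-y}\Big\}^m.
$$

In particular $P_*(X<\alpha)=\alpha$, so $h$ and $z_u$ are centered.

The normalized middle $m$ coordinates of $p$ are uniform on their simplex. They are independent of their total and of the two outer coordinates. So $P_u$ has density $f_u(x)=\mathbb Eg_Y(x)$, where $Y$ is a flat Dirichlet average of $c_1,\dots,c_m$. This gives $f_u\le m+1$ and $f_u/g_\alpha=1+O(w)$ uniformly. Outside $I_w$, the ratio equals $\alpha^m/\prod c_i$ on the left and $(1-\alpha)^m/\prod(1-c_i)$ on the right. Both are $1+w\theta(u)h+O(w^2)$.

*Property 2.* Along $\mathbf e_1-\mathbf e_2$, any function of $\theta$ is constant, and $V^{m-1}$ is a polynomial of degree less than $L$. Their product is annihilated by $\nabla^L_{\mathbf e_1-\mathbf e_2}$.

*Property 3.* Fix $x$ and $w$. Apply the first formula in (3) to $Y$, with $\Gamma^{(m-1)}(y)=g_y(x)$. It shows that $V(u)z_u(x)$ is a sum of terms, each a function of one coordinate of $u$ times a polynomial of degree at most $m^2$. Therefore $V^{m-1}\theta^j\prod_{l\le k}z_u(x_l)$ is a sum of terms, each a function of at most $m-1$ coordinates times a polynomial of degree less than $L$. Each term is annihilated by the $L$-th difference in a remaining coordinate.

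*Property 4.* By the second formula in (3), for $0\le x\le c_2$,

$$
P_u(X\le x)=\frac{x^{m+1}}{\prod_ic_i}-\frac{(x-c_1)_+^{m+1}}{c_1(1-c_1)\prod_{j\ge2}(c_j-c_1)}. \tag{8}
$$

The first term equals $\alpha$ at $v_u=(\alpha\prod c_i)^{1/(m+1)}$, and

$$
c_1-v_u=\frac{w\chi(u)}{m+1}+O(w^2).
$$

For $u\ne u^0$ we have $v_u<c_1$. Thus $\rho(P_u)=c_\rho v_u$, where $c_\rho=1$ for VaR and $c_\rho=(m+1)/(m+2)$ for CVaR.

For $u=u^0$ we have $v_u-c_1\sim w/(2m+2)$, so $c_1<v_u<c_2$. The subtracted term in (8) is at least $cw^2$ at $v_u$, and its integral over $[0,v_u]$ is at least $cw^3$. Since the density is bounded, $\mathrm{VaR}_\alpha\ge v_u+cw^2$. Taking $t=v_u$ in (1) gives $\mathrm{CVaR}_\alpha\ge c_\rho v_u+cw^3$.

Finally, $v_u$ is a smooth function of $wu$, and $\mu$ annihilates cubic polynomials. Hence $\sum\mu(u)v_u=O(w^4)$, and the property follows from $\mu(u^0)>0$. ∎

Now fix an estimator with $\|Z\|_\kappa\le M$ on $\mathcal D_{m+2}$, and let $1/\kappa'=1-1/\kappa$. Let $R_n$ be the largest of

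$$
w\sqrt n,\qquad w\Big|\sum_{i\le n}h(X_i)\Big|,\qquad \max_{u\in\mathcal U}\,w^{-1/2}\Big(\Big|\sum_{i\le n}z_u(X_i)\Big|+\Big(\sum_{i\le n}z_u(X_i)^2\Big)^{1/2}\Big).
$$

Put

$$
\tau=N\wedge\inf\{n:R_n\ge1\},\qquad R=R_\tau,\qquad \mathcal E=\{N>\tau\}.
$$

Then $1\le\tau\le n_w:=\lceil w^{-2}\rceil$. The increments of $R_n$ are $O(w^{1/2})$, so $R\le2$. For $1\le b<\infty$, inequality (4) and Property 1 give, under $P_*$,

$$
\|R\|_b\le Cw\|\sqrt\tau\|_b+Cw^{1/2}P_*(X_i\in I_w\text{ for some }i\le N)^{1/b}. \tag{9}
$$

**Lemma B.4.** For $u\in\mathcal U$ and $b>0$, we have $P_u(\mathcal E)\le C\,\mathbb E_*R^b$. Moreover, with the norm taken under $P_*$,

$$
\Big|\sum_u\mu(u)\mathbb E_u[Z\mathbf 1_{\mathcal E^c}]\Big|\le C\big\|w^{1/2}R^{J+1}+w^{m/2}R^m\big\|_{\kappa'}. \tag{10}
$$

*Proof.* We bound the coefficients of a product through its first two power sums, in the spirit of [18]. For complex $x,y$, let

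$$
\Phi_u(x,y)=\prod_{i\le\tau}\big(1+xw\theta(u)h(X_i)+yz_u(X_i)\big)=\sum_{j,k}\Phi_u^{jk}x^jy^k.
$$

We have $|1+\xi|\le\exp(\operatorname{Re}\xi+|\xi|^2/2)$ for every complex $\xi$. By the definition of $R$, this gives $|\Phi_u|\le C$ when $|x|=4/R$ and $|y|=4/(w^{1/2}R)$. Cauchy's estimate yields

$$
|\Phi_u^{jk}|\le C(R/4)^j(w^{1/2}R/4)^k. \tag{11}
$$

The likelihood ratio of $P_u$ to $P_*$ at time $\tau$ is $\Phi_u(1,1)$, which is at most $C$ by (11). The event $\mathcal E$ is determined at time $\tau$ and implies $R\ge1$. This proves the first claim.

The variable $Z\mathbf 1_{\mathcal E^c}$ is also determined at time $\tau$. So the sum in (10) equals $\mathbb E_*[Z\mathbf 1_{\mathcal E^c}\sum_u\mu(u)\Phi_u(1,1)]$. Property 2 removes the coefficients with $k=0$. Property 3 removes those with $j<J$ and $1\le k<m$. By (11), the rest sum in absolute value to at most $C(w^{1/2}R^{J+1}+w^{m/2}R^m)$. Hölder's inequality completes the proof. ∎

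**Completion of Theorem 4.1.** Take $m=6$, $\delta=\min(\varepsilon,1)/4$ and $w=n^{-1/2-\delta}$. Since $\tau\le n$, inequality (9) gives $\|R\|_b\le Cn^{-\delta}$ for every fixed $b\ge1$. Apply Lemma B.4, together with Hölder's inequality on $\mathcal E$:

$$
\Big|\sum_u\mu(u)\mathbb E_uZ\Big|\le C\big(n^{-\delta(J+1)}+w^3n^{-6\delta}+n^{-\delta b/\kappa'}\big).
$$

For $J$ and $b$ large enough, this is $o(w^3)$ uniformly over the estimators considered. By Property 4, the bias at some $P_u$ is then at least $cw^\nu=cn^{-\beta-1/4-\nu\delta}$. Since $\nu\delta<\varepsilon$, the theorem follows. ∎

**Completion of Theorem 4.2.** Suppose such an estimator exists. Take $m=3$ and $J=4$. By decreasing $q$, we may assume $q=\beta\kappa'$, so that $4q=(2\nu-1)\kappa'$. We show that $\sum_u\mu(u)\mathbb E_uZ=o(w^\nu)$ as $w\to0$. This contradicts unbiasedness and Property 4.

*The contribution of $\mathcal E^c$.* We have $w^2\tau\le\min(2,w^2N)$ and $\mathbb E_*N^q<\infty$. Dominated convergence gives

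$$
\mathbb E_*(w^2\tau)^{2q}\le w^{2q}\,\mathbb E_*\big[N^q(w^2\tau)^q\big]=o(w^{2q}).
$$

The probability in (9) tends to zero, because $N$ is finite and $I_w$ shrinks to a point. Hence, by (9) and Lemma B.4,

$$
\|R\|_{4q}=o(w^{1/2})\ \text{ under }P_*,\qquad P_u(\mathcal E)=o(w^{2q})\ \text{ for }u\in\mathcal U. \tag{12}
$$

Since $R\le2$ and $\nu\le3$, the right side of (10) is at most

$$
Cw^{1/2}\|R\|_{4q}^{2\nu-1}+Cw^{\nu/2}\|R\|_{4q}^{\nu}=o(w^\nu).
$$

*The contribution of $\mathcal E$.* By Property 2, it suffices to show that $\mathbb E_{u'}[Z\mathbf 1_{\mathcal E}]-\mathbb E_u[Z\mathbf 1_{\mathcal E}]=o(w^\nu)$ whenever $\theta(u)=\theta(u')$. For such a pair, Property 1 gives $dP_{u'}/dP_u=1+\xi$, where

$$
|\xi|\le Cw,\qquad\mathbb E_u\xi=0,\qquad\mathbb E_u\xi^2\le Cw^3.
$$

Let $\Lambda=\prod_{i\le N}(1+\xi(X_i))$. This is the likelihood ratio at time $N$, since $N$ is finite under both laws. We have $|\Lambda-1|\le(1+\Lambda)\min(1,|\log\Lambda|)$. By Hölder's inequality, the difference of expectations is therefore bounded by

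$$
M\sum_{v\in\{u,u'\}}\big\|\mathbf 1_{\mathcal E}\min(1,|\log\Lambda|)\big\|_{L^{\kappa'}(P_v)}.
$$

The two terms are symmetric, so we work under $P_u$.

Let $S'$ be the value of $|\sum\xi(X_i)|+(\sum\xi(X_i)^2)^{1/2}$ with sums over $i\le N\wedge n_w$. Let $S''$ be its value with sums over $n_w<i\le N$. Since $|\log(1+\xi)-\xi|\le\xi^2$, we have $\min(1,|\log\Lambda|)\le S'+S''$.

The cost assumption gives $\mathbb E_u(N\wedge n_w)^{2q}\le Cw^{-2q}$ and $P_u(N>n_w)\le Cw^{2q}$. Thus (4) yields

$$
\|S'\|_{4q}\le C\big(w^{3/2}w^{-1/2}+w\big)\le Cw,\qquad
\|S''\|_{2q}\le C\big(w^{3/2}+w\cdot w\big)\le Cw^{3/2}.
$$

Since $\kappa'<2q$, Hölder's inequality and (12) give

$$
\begin{aligned}
\|\mathbf 1_{\mathcal E}(S'+S'')\|_{\kappa'}
&\le Cw\,P_u(\mathcal E)^{\frac1{\kappa'}-\frac1{4q}}+Cw^{3/2}P_u(\mathcal E)^{\frac1{\kappa'}-\frac1{2q}}\\
&=w\cdot o(w^{2\beta-1/2})+w^{3/2}\cdot o(w^{2\beta-1})=o(w^\nu).
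\end{aligned}
$$

Both contributions are $o(w^\nu)$, which is the required contradiction. ∎
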